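# Universality and Transient Chaos of Gradient Flow in Two-Layer Narrow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Park argued that the gradient flow of the four-parameter network $w_2\sigma(w_1x+b_1)+b_2$ has no exact Liouvillian description, and placed it between integrable and chaotic systems. We show that much stronger obstructions hold for the same network. With the sigmoid, tanh, SoftPlus, SiLU or GELU activation, the flow reproduces arbitrary compositions of piecewise linear interval maps, using a number of samples linear in the total number of pieces. With $N$ samples, the outcome of training can therefore oscillate $2^{\Omega(N)}$ times along a segment of initializations, and even a rough real Liouvillian approximation needs length $\Omega(\sqrt N)$. Predicting the flow is P-hard. With the sine activation, a constant number of samples forces formulas whose length is exponential in the bit length of the data, and prediction is PSPACE-complete. This last bound is attained by Euler's method.

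## 1 Introduction

Training a neural network amounts to following a differential equation, and it is natural to ask when this work can be skipped. For linear regression it can: one formula gives the weights at any time, and the result is affine in the initialization. What remains of this picture for the smallest nonlinear network?

Park [1] studied this question for

$$
F(x)=w_2\sigma(w_1x+b_1)+b_2,\qquad \mathcal R=\frac12\sum_i(F(x_i)-y_i)^2,\qquad W'=-\nabla\mathcal R(W),\tag{1}
$$

with $N$ real samples and $W=(w_1,b_1,w_2,b_2)\in\mathbb R^4$. From the variational equation along one integral curve, Park concluded that the flow is not Liouvillian and that numerical methods are needed. Because bounded trajectories converge, that paper also classifies the flow as non-chaotic.

The absence of an exact formula leaves much open. Bessel functions are generally not Liouvillian, yet they are easy to approximate and evaluate. Convergence, too, says little about what happens on the way. We show that the flow (1) can be programmed through its data.

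**Theorem (informal).** *Let $\Phi$ be a composition of piecewise linear interval maps having $m$ pieces in total. On a suitable dataset of $O(m)$ samples, the time at which training escapes its initial plateau, viewed as a function of the initial bias, is a rescaled copy of $\Phi$ up to an arbitrarily small error.*

The proof gives three of the parameters a role. The output bias $b_2$ is a clock. The hidden weight $w_1$ is an instruction pointer, which sticks at a bottleneck of the loss until the clock releases it. The hidden bias $b_1$ is a register. Its value is first converted into a delay and then into a new value, and this detour allows it to be folded.

Our contributions are as follows.

- We prove the universality statement above (Theorem 1). For the sine, the same samples can be reused for exponentially many rounds (Theorem 2).
- We obtain arbitrarily long chaotic transients and unconditional lower bounds on the length of *approximate* closed forms (Theorem 3).
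- We prove that prediction is P-hard for the standard activations and PSPACE-complete for the sine (Theorem 4).

## 2 Related Work

### 2.1 Closed forms and integrability

Explicit training dynamics are known for special linear networks [2] and in certain large-size limits [3]. On the negative side, [1] is the closest work. Nonlinear differential Galois theory and model theory exclude wider classes of exact solutions for other equations [4, 5]. These methods concern exact identities and do not bound approximation or computation. Our proofs are independent of [1].

### 2.2 Hardness and chaos in training dynamics

Continuous-time symmetric Hopfield networks can simulate discrete computation [6], online gradient descent can encode PSPACE computations [7], and purpose-built networks can emulate learning algorithms [8, 9]. In these constructions the number of variables grows with the computation. Finding stationary points is hard already in the plane [10], but there the objective is an arbitrary arithmetic circuit. Chaos caused by a finite step size is also well studied; see [11].

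To our knowledge, ours is the first universality result for continuous-time training of one fixed network with a standard activation and the square loss.

### 2.3 Computation by dynamical systems

Several ingredients are borrowed. Our idealized programs are systems with piecewise constant derivatives, as in [12]. Alternating between two stored copies of a state resembles [13]. Cantor codes for words come from [14, 15], reading digits with sines from [16], and the use of iterated tent maps for lower bounds from [17]. Stick–slip motion in a tilted potential goes back to Prandtl [18]. The new steps are a stick–slip *gradient* system that executes programs and its realization inside (1).

## 3 Preliminaries

All quantities are real. Since $\mathcal R\ge0$, the flow (1) exists for all $t\ge0$.

### 3.1 Closed forms and prediction

**Definition 1 (real Liouvillian formula).** A formula of length $L$ on an open interval is a list of real analytic functions $h_1(\xi)=\xi,h_2,\dots,h_L$. Each later entry is a constant, a sum or product of two earlier entries, or the reciprocal, the exponential or an antiderivative of an earlier entry. Its value is $h_L$.

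The constants may depend on the data and the time in any way. Logarithms, roots of positive functions and $\operatorname{erf}$ cost boundedly many steps. Unrestricted trigonometric functions must be excluded, since with them formulas of bounded length approximate every continuous function [19].

**Lemma 1.** *If $h_L$ takes both signs in each of $2^T$ disjoint intervals, then $L\ge\sqrt{T/3}$.*

The proof is in Appendix A.1. The next definition does not depend on any choice of admissible functions.

**Definition 2 (prediction problem).** A *$\rho$-trajectory* is a continuous, piecewise $C^1$ curve with $\|W'+\nabla\mathcal R(W)\|\le\rho$. An instance of $\mathrm{PREDICT}_\sigma$ consists of a dataset, an initial point, a time $t$ and a tolerance $\rho>0$, all rational and written in binary. It is promised that all $\rho$-trajectories from this point stay in the ball of radius $1/\rho$ on $[0,t]$ and give $b_1(t)$ the same nonzero sign. The task is to find that sign.

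NC denotes polylogarithmic parallel time with polynomially many processors. Evaluating a NAND circuit is P-complete [22], and rational linear systems can be solved in NC [23].

### 3.2 Programs

**Definition 3 (program).** A program is a finite list of instructions acting on a time $s$ and a register $Y$. There are two kinds:

$$
\begin{aligned}
\mathrm{wait}(a)&:(s,Y)\mapsto(\max(s,a+Y),\,Y),\\
\mathrm{sweep}(a,v)&:(s,Y)\mapsto(\max(s,a),\,Y+v\max(0,a-s)).
\end{aligned}
$$

We record the $i$-th instruction as $(a_i,c_i,v_i)$, with $c_i=1,\ v_i=0$ for a wait and $c_i=0$ for a sweep. It then acts by

$$
\Pi_i(s,Y)=(s,Y)+d\,(1,v_i),\qquad d=\max(0,a_i+c_iY-s).\tag{2}
$$

**Lemma 2.** *Let $-1=z_0<\dots<z_q=1$. Let $\Phi:[-1,1]\to\mathbb R$ be continuous, with slope $\kappa_i$ on $[z_{i-1},z_i]$ and $\Phi(1)=1$. Then the round*

$$
\mathrm{wait}(2j+1),\qquad \mathrm{sweep}(2j+1+z_i,\,1-\kappa_i)\quad(i=1,\dots,q)
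$$

*sends every $(s,Y)$ with $|Y|\le1$ and $s\le2j+1+Y$ to $(2j+2,\Phi(Y))$.*

*Proof.* The wait ends at time $2j+1+Y$. The sweeps then add $\int_Y^1(1-\Phi')=\Phi(Y)-Y$ to the register. ∎

**Example 1 (tent map).** The program $\mathrm{wait}(1),\mathrm{sweep}(1,3),\mathrm{sweep}(2,-1)$ sends $(0,Y)$ to $(2,2|Y|-1)$ for $|Y|\le1$.

### 3.3 Stick–slip systems

**Definition 4.** Let $0=k_0<k_1<\dots<k_M$ be integers with gaps at most $2$, and put $I_i=[k_{i-1}+\frac12,k_i+\frac12]$. Smooth functions $\Omega,a,g$ *carry* a program of $M$ instructions if, for $1\le i\le M$,

$$
\Omega(k_i)=0,\qquad a(k_i)=a_i,\qquad g(k_i)=v_i,\qquad g'(k_i)=-c_i,
$$

and $\Omega(X)\ge\min(|X-k_i|,\frac12)^2$ on $I_i$.

For $r>0$, put $K=3r^{-3}$ and $f(X)=\int_0^X(K\Omega-a)$. We consider approximate gradient ascent on $f(X)+Yg(X)+sX$:

$$
\Big|\frac{dX}{ds}-\big(K\Omega(X)-a(X)+Yg'(X)+s\big)\Big|\le r,\qquad \Big|\frac{dY}{ds}-g(X)\Big|\le r.\tag{3}
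$$

**Lemma 3.** *Let $H\ge10$ bound $|a|,|a'|,|g|,|g'|,|g''|$ on $I_i$, and let $r\le H^{-8}$. Suppose that $X(s_0)$ is the left end of $I_i$, that $Y(s_0)=Y_0$, and that $|s_0|,|Y_0|\le H$. Suppose that (3) holds as long as $X\in I_i$ and $|s|,|Y|\le H^3$.*

*Then these conditions persist until $X$ reaches the right end of $I_i$, with positive speed, at a time $s_1$. Moreover,*

$$
|Y(s)-Y_0-v_i(s-s_0)|\le\sqrt r\quad(s_0\le s\le s_1),
$$

$$
\|(s_1,Y(s_1))-\Pi_i(s_0,Y_0)\|_\infty\le\eta:=5H\sqrt r .
$$

The proof is in Appendix A.2.

## 4 Universality of gradient flow

**Assumption 1.** The activation $\sigma$ is real analytic, grows at most linearly, and has $\sigma'(0)\ne0$. There is $p\in\{0,1\}$ such that, for $j\ge2$, $\sigma^{(j)}(0)\ne0$ exactly when $j\equiv p\pmod2$. Finally, either $\sigma(0)=0$, or $\sigma$ and $\sigma'$ decay exponentially at $-\infty$.

All odd Taylor coefficients of $\tanh$ and $\operatorname{erf}$ are nonzero. Hence the assumption holds for tanh, the sigmoid $\frac12+\frac12\tanh\frac z2$, its antiderivative SoftPlus, SiLU and GELU. We call these five activations *standard*. It also holds for the sine. SiLU, GELU and the sine satisfy the assumption of [1] as well.

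**Theorem 1.** *Let $\sigma$ satisfy Assumption 1 and let $0<\delta<\frac12$. Let $\Phi_1,\dots,\Phi_T:[-1,1]\to[-1,1]$ be continuous piecewise linear maps that fix $1$ and have $m$ pieces in total. Put $\Phi=\Phi_T\circ\dots\circ\Phi_1$.*

*There are a dataset with $N\le8m+213$ and a number $\nu\in(0,\delta)$ such that, for every $\xi\in[-1,1]$, the flow from $W(0)=(\nu^5/2,\ \nu^5\xi,\ \nu^4,\ 0)$ has the following properties.*

*(i) At time $t_*=\nu^3(2T+\frac14)$ we have $|\nu^{-5}b_1(t_*)-\Phi(\xi)|\le\delta$.*

*(ii) Let $t_\pm=\nu^3(2T+2+\Phi(\xi)\pm\delta)$. Up to time $t_-$, we have $\|W\|\le\delta$ and the loss decreases by at most $\delta$. By time $t_+$, the trajectory has left the unit ball and the loss has decreased by more than $1/\delta$.*

*Statement (i), and the bound $\|W\|\le\delta$ on $[0,t_*]$, also hold for $\nu^{10}$-trajectories. If $\sigma$ is standard and the maps and $\delta$ are rational, then the data and $\nu$ can be chosen rational and computed in NC.*

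**Remark 1.** Fixing $1$ is only a normalization, since any self-map of $[-\frac12,\frac12]$ extends to such a map with two more pieces. The number of samples does not depend on $\delta$.

*Proof.* We first carry a program for $\Phi$ by polynomials. We then rescale the flow (Lemma 4) and choose labels that turn it into (3) (Lemma 5). Lemma 3 shows that the program is executed, and Lemma 6 describes the escape. Lemmas 4–6 are proved in Appendix A.

**The program.** Concatenate the rounds of Lemma 2 for $\Phi_{j+1}$, $j=0,\dots,T-1$, and append $\mathrm{wait}(2T+2)$. This gives $M\le2m+1$ instructions. Started at $(0,\xi)$, the program enters its last instruction at $(2T,\Phi(\xi))$ and ends at time $2T+2+\Phi(\xi)$.

Take $k_i=i$. Choose $e\in\{200,201\}$ with $e\not\equiv p\pmod 2$; the size of $e$ matters only for (ii). Put

$$
\Omega=(2X)^e\prod_{k=1}^M(X^2-k^2)^2,\qquad a=X^e\tilde a(X^2),\qquad g=X^e\tilde g(X^2).
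$$

Here $\tilde a$ and $\tilde g$, of degrees at most $M-1$ and $2M-1$, are determined by the interpolation conditions of Definition 4. On $I_i$ we have $|X^2-i^2|\ge|X-i|$, and $|X^2-k^2|\ge1$ for $k\ne i$. So these polynomials carry the program.

Let $D=4M+e+1$. Then $\deg\Omega=D-1$, and $a,g$ have degree at most $D-3$. Choose $H\ge10$ so that:

- it satisfies the bounds of Lemma 3 on every $I_i$;
- every program state reached from some $(0,\xi)$ has maximum norm at most $H-1$;
- for $X\ge M+\frac12$,

$$
\Omega(X)\ge X^{D-1}/H,\qquad |a|,|g|,|g'|\le HX^{D-3}.\tag{4}
$$

Next choose $r\le H^{-8}$ with $(1+H)^M\eta\le\delta/4$. This fixes $K$ and $f$. The number $\nu$ is chosen last. From now on, constants in $O(\cdot)$ may depend on all earlier choices, but not on $\nu$ or $\xi$.

**The rescaling.** Write $\sigma_i=\sigma(w_1x_i+b_1)$ and

$$
U=\sum_iy_i\sigma_i,\qquad B=\sum_i\sigma_i,\qquad A=\sum_i\sigma_i^2,\qquad S=\sum_iy_i.
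$$

For constants $w^*$ and $\beta\ne0$, substitute

$$
t=\nu^3s,\qquad W=(w^*+\nu^5X,\ \nu^5Y,\ \nu^4Z,\ -\nu^2\theta/\beta).\tag{5}
$$

Gradients of $U,B,A$ are taken in $(X,Y)$. We say that datasets of a fixed size, depending on $\nu$, *realize* $(f,g)$ if

$$
\begin{gathered}
\nu^{-3}U=f(X)+Yg(X)+O(\nu)\quad\text{together with first derivatives},\\
\frac{\nabla B}{\beta\nu}=(1,0)+O(\nu),\qquad \beta\nu S=-1+O(\nu),\qquad A,B,\nabla A=O(1)
\end{gathered}\tag{6}
$$

on the box $\mathcal B=[\frac12,k_M+\frac12]\times[-H^3,H^3]$.

**Lemma 4.** *Assume (6), and consider a $\nu^{10}$-trajectory with $Z(0)=1$ and $\theta(0)=0$. For small $\nu$, as long as $(X,Y)\in\mathcal B$ and $s\le H^3$, we have $Z=1+O(\nu)$ and $\theta=s+O(\nu)$, and (3) holds.*

**Lemma 5.** *The polynomials $(f,g)$ above are realized with $w^*=0$ and $N=D+7$. The estimates (6) extend to $\frac12\le X\le\nu^{-1/10}$ if the errors for $U$ and $\nabla B$ are replaced by $O(\nu X^{D+6})$.*

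**The execution.** Take these data. Then $N\le4(2m+1)+209=8m+213$. The trajectory starts at $X=\frac12$, $Y=\xi$.

Each $\Pi_i$ is $(1+H)$-Lipschitz in the maximum norm. By Lemmas 3 and 4 and induction on $i$, the trajectory crosses $I_i$, and at its right end $(s,Y)$ is within $(1+H)^i\eta\le\delta/4$ of the program state. In particular, the hypothesis $|s_0|,|Y_0|\le H$ holds at the next step.

The last instruction is in progress at $s=2T+\frac14$, and $Y$ changes by at most $\sqrt r$ during it. This proves (i).

Write $\mathcal R=\frac12\sum_i y_i^2-\Delta$, where

$$
\Delta=w_2U+b_2S-\tfrac12\sum_iF(x_i)^2.
$$

Until the program ends, (5) and (6) give $W=O(\nu^2)$ and $\Delta=O(\nu)$. This proves the first half of (ii). The next lemma gives the second half.

**Lemma 6.** *For small $\nu$, within rescaled time $2r$ after the flow reaches $X=M+\frac12$, the loss decreases by at least $\nu^{-13}$ and the trajectory leaves the unit ball.*

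**Effectivity.** Let $\sigma$ be standard and let $n$ be the input length. The coefficients of $a$ and $g$ solve linear systems of polynomial size. Hence $H$ and $1/r$ can be taken of the form $2^{n^c}$, with fixed exponents $c$.

The implied constants in Lemmas 4–6 are sums and products of polynomially many terms of the following kinds: $H$, $K$, coefficients of $f$ and $g$, factorials, entries of an inverse Vandermonde matrix, bounds on $\sigma^{(j)}$ near $0$, and reciprocals of the nonzero $\sigma^{(j)}(0)$, with $j\le D+7$. All of these are at most $2^{\mathrm{poly}(n)}$. So $\nu=2^{-n^c}$ works for a large fixed $c$.

Except for GELU, the numbers $\sigma^{(j)}(0)$, $j\ge1$, are rational. They come from the series $\sinh/\cosh$, that is, from a triangular linear system. The labels in Lemma 5 then solve one more rational linear system.

For GELU the derivatives are explicit. The label $y_0$ is rational, and all other labels are rational multiples of $\sqrt{2\pi}$. We replace this common factor by a rational number within $\nu$ of it, obtained by summing geometrically convergent series. This preserves the estimates of Lemma 5. All these computations are in NC. ∎

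Theorem 1 spends new samples on every round. A periodic activation can reuse them.

**Theorem 2.** *Let $\sigma=\sin$, let $T\ge1$, and let $0<\delta\le\frac18$ be rational. Let*

$$
\Phi(\xi)=\sum_{l=1}^L(\alpha_l\cos\pi n_l\xi+\alpha_l'\sin\pi n_l\xi),\qquad \Phi(1)=1,
$$

*with rational coefficients and integers $n_l\ge0$. Put $E=T+1/\delta+\sum_l(1+|\alpha_l|+|\alpha'_l|+n_l)$.*

*In time polynomial in the binary length of this input, one can compute $\nu$ and a dataset of $O(L)$ samples, all numbers having $O(\log E)$ bits, with the following property. To each $\nu^{10}$-trajectory from $(1+\nu^5/2,\ \nu^5\xi,\ \nu^4,\ 0)$ there correspond numbers $Y_0=\xi,Y_1,\dots$ such that:*

*(i) If $j<T$ and $|Y_0|,\dots,|Y_j|\le\frac12$, then $Y_{j+1}$ is defined and $|Y_{j+1}-\Phi(Y_j)|\le\delta$.*

*(ii) If $|Y_0|,\dots,|Y_T|\le\frac12$, then $|\nu^{-5}b_1(t_*)-Y_T|\le\delta$ at $t_*=\nu^3(2T+\frac14)$, and $\|W\|\le2$ on $[0,t_*]$.*

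*For exact trajectories, each $Y_j$ is continuous in $\xi$ on its domain.*

*Proof.* Choose an integer $Q\ge2$, polynomial in $E$, so that the piecewise linear interpolant $\bar\Phi$ of $\Phi$ at $z_i=-1+2i/Q$ is within $\delta/2$ of $\Phi$. The program consists of $T$ rounds for $\bar\Phi$, followed by $\mathrm{wait}(2T+1)$. We place the wait of round $j$ at $2Qj+1$, its $i$-th sweep at $2Qj+2i$, and the last wait at $2QT+1$. Define

$$
\begin{aligned}
\Omega&=4Q^2\sin^2\frac{\pi X}2\,\sin^2\frac{\pi(X-1)}{2Q},\qquad
a=\frac XQ+\Big(1-\frac1Q\Big)\sin^2\frac{\pi X}2,\\
\gamma&=1-\frac Q2\Big[\Phi\Big(\frac XQ-1\Big)-\Phi\Big(\frac{X-2}Q-1\Big)\Big],\\
g&=\cos^2\frac{\pi X}2\Big(\gamma-\frac{\sin\pi X}\pi\,\gamma'\Big)+\sin^2\frac{\pi X}2\cdot\frac{\sin\pi X}\pi.
\end{aligned}
$$

At $2Qj+1$ we have $(a,g,g')=(2j+1,0,-1)$. At $2Qj+2i$ we have $(a,g,g')=(2j+1+z_i,1-\kappa_i,0)$, because $\Phi$ has period $2$.

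Let $d_1,d_2$ be the distances from $X$ to $2\mathbb Z$ and to $1+2Q\mathbb Z$. Since $d_1+d_2\ge1$, we get $\Omega\ge4d_1^2d_2^2\ge\min(d_1,d_2)^2$. Thus these functions carry the program.

Choose $H$ as in Lemma 3, and also with $H\ge2T+5+2\max_i|v_i|$. Choose $r\le H^{-8}$ with $(Q+1)(1+H)\eta\le\delta/2$. Both $H$ and $1/r$ can be polynomial in $E$.

**Lemma 7.** *This pair $(f,g)$ is realized with $w^*=\beta=1$ by $O(L)$ samples. The implied constants are polynomial in $E$, and the data are computable in polynomial time and have $O(\log(E/\nu))$ bits each.*

The proof is in Appendix A.6. Lemma 4 therefore applies with $1/\nu$ an integer polynomial in $E$.

Let $(s_j,Y_j)$ be the state when $X$ first reaches $2Qj+\frac12$. Suppose that $|s_j-2j|\le\delta$ and $|Y_j|\le\frac12$. By Lemma 2, the exact round sends this state to $(2j+2,\bar\Phi(Y_j))$, and its intermediate states have norm at most $H-1$.

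Any composition of consecutive sweeps in the round has the form

$$
(s,Y)\mapsto\Big(\max(s,a_*),\ Y+\int_s^{\max(s,a_*)}v\Big)
$$

for a threshold $a_*$ and a step function $v$ with $|v|\le H$. It is therefore $(1+H)$-Lipschitz. Applying Lemma 3 successively and telescoping, we find that the error at every stage of the round is at most $(Q+1)(1+H)\eta\le\delta/2$. This gives $|s_{j+1}-2j-2|\le\delta$ and (i).

If $|Y_T|\le\frac12$, the last wait is in progress at $s=2T+\frac14$, which gives (ii). Continuity holds because the crossings defining $Y_j$ are transversal. ∎

## 5 Absence of approximate closed-form descriptions

We begin with the unconditional bounds.

**Theorem 3.** *For every $T$ there are a dataset, a time $t_*$ and a segment of initializations, along which only $b_1(0)=\nu^5\xi$ varies, with the following property. The function $\psi(\xi)=\nu^{-5}b_1(t_*)$ takes values above $\frac14$ and below $-\frac14$ in each of $2^T$ disjoint intervals. Consequently, every real Liouvillian formula within $\frac14$ of $\psi$ has length at least $\sqrt{T/3}$. One can take:*

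*(a) $N\le16T+213$, for any $\sigma$ satisfying Assumption 1;*

*(b) $N$ bounded by an absolute constant and all numbers of $O(\log(T+1))$ bits, for $\sigma=\sin$.*

*Proof.* By Lemma 1, it suffices to produce the oscillations.

(a) Apply Theorem 1 with $\Phi_j(\xi)=2|\xi|-1$ and $\delta=\frac14$. The composition maps each of $2^T$ disjoint open intervals onto $(-1,1)$.

(b) Apply Theorem 2 with $\Phi(\xi)=\cos2\pi\xi$ and $\delta=\frac18$. Call a compact interval *$j$-good* if $|Y_0|,\dots,|Y_j|\le\frac12$ on it and $Y_j$ maps it onto $[-\frac12,\frac12]$. The interval $[-\frac12,\frac12]$ is $0$-good.

A $j$-good interval contains a point where $Y_j=0$ between two points where $Y_j=\pm\frac12$. We have $Y_{j+1}\le-\frac78$ at the middle point and $Y_{j+1}\ge\frac78$ at the outer two. By continuity, the interval contains two disjoint $(j+1)$-good intervals. So there are $2^T$ disjoint $T$-good intervals, and $|\psi-Y_T|\le\frac18$ on each. ∎

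By Theorem 1(ii), the bound in case (a) applies equally to the rescaled time of escape from the unit ball. We now turn to arbitrary descriptions of the flow.

**Theorem 4.**

*(a) For every standard $\sigma$, $\mathrm{PREDICT}_\sigma$ is P-hard under NC reductions. It is also P-hard to distinguish trajectories with $\|W\|\le\frac1{12}$ throughout $[0,t]$ from trajectories that leave the unit ball during $[0,t]$.*

*(b) $\mathrm{PREDICT}_{\sin}$ is PSPACE-hard.*

*(c) For all six activations, $\mathrm{PREDICT}_\sigma$ is solvable in polynomial space.*

*Proof.* Encode a word $u\in\{\pm1\}^\ell$, $\ell\ge3$, by $\langle u\rangle=\sum_iu_i4^{-i}$. Then $\frac16\le|\langle u\rangle|\le\frac13$, and the sign of $\langle u\rangle$ is $u_1$.

(a) The first three letters place the code in one of eight disjoint closed intervals of radius $4^{-3}/3$. Consider two operations on words:

- Rewriting the first three letters as a function of those letters. This is a translation on each interval.
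- The cyclic shift. On each interval this is $z\mapsto4z-u_1(1-4^{-\ell})$.

By linear interpolation, each operation extends to a self-map of $[-1,1]$ that fixes $1$ and has at most $17$ pieces. Together they can swap any two adjacent letters.

Given a NAND circuit, assign one letter to each wire. For each gate, move its wires to the front by adjacent swaps, apply the gate, and undo the swaps. Finally move the output wire to the front. This list of maps has polynomial length and can be produced in logarithmic space.

Apply Theorem 1 with $\delta=\frac1{12}$, and let $\xi$ encode the circuit input, with arbitrary letters on the other wires. The sign of $b_1(t_*)$ is the circuit output, and the promise holds with $\rho=\nu^{10}$. For the second claim take $t=\nu^3(2T+2)$. Then $t\le t_-$ if the output is $+1$, and $t\ge t_+$ if it is $-1$.

(b) Encode the configurations of a polynomial-space Turing machine cell by cell, including head and state marks. Let the machine halt on the first cell and stay there, and add a first letter that records acceptance. One step is then a map $G:\{\pm1\}^\ell\to\{\pm1\}^\ell$ in which each output letter depends on boundedly many input letters. Finding the first letter of $G^T(u)$, with $T$ in binary, is PSPACE-hard.

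If $|\xi-\langle u\rangle|\le4^{-\ell}/3$, then $4^i\xi$ is within $\frac23$ of $u_i$ modulo $4$. Hence $u_i\sin(\pi4^i\xi/2)\ge\frac12$. The polynomial

$$
P_d(z)=z\sum_{k=0}^d\binom{2k}k4^{-k}(1-z^2)^k
$$

is a partial sum of the binomial series for $\operatorname{sgn}z$. It is bounded by $1$ on $[-1,1]$, and it is within $3(3/4)^d$ of $\operatorname{sgn}z$ for $\frac12\le|z|\le1$.

The function $u\mapsto\langle G(u)\rangle$ is a multilinear polynomial of bounded degree. On $[-1,1]^\ell$ it is bounded by $\frac13$ and is $1$-Lipschitz in each variable. Substitute $P_d(\sin(\pi4^i\xi/2))$ for $u_i$, call the result $\Phi_0(\xi)$, and put

$$
\Phi(\xi)=\Phi_0(\xi)+(1-\Phi_0(1))\Big(\frac{1-\cos\pi\xi}2\Big)^d.
$$

Then $\Phi(1)=1$. Let $\delta=4^{-\ell}/6$. For a suitable $d=O(\ell)$, the function $\Phi$ expands into polynomially many trigonometric terms with rational coefficients, and

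$$
|\xi-\langle u\rangle|\le2\delta\quad\Longrightarrow\quad|\Phi(\xi)-\langle G(u)\rangle|\le\delta .
$$

Apply Theorem 2 with $\xi=\langle u\rangle$. By induction, $|Y_j-\langle G^j(u)\rangle|\le2\delta$ for all $j\le T$. Since $3\delta<\frac16$, the sign of $b_1(t_*)$ is the first letter of $G^T(u)$ on every $\nu^{10}$-trajectory.

(c) On the ball of radius $1+1/\rho$, the first two derivatives of $\mathcal R$ are at most exponential in the input length. The gradient can be evaluated there to polynomially many bits in polynomial space.

Run Euler's method with an exponentially small step and polynomially many bits. By induction, each partial Euler polygon, continued by the exact flow, is a $\rho$-trajectory and so stays in the promised ball. The endpoint therefore has the correct sign. Only the current point and a counter need to be stored. ∎

**Corollary 1.** *No description of the flow (1), whatever functions it uses, yields an NC algorithm for $\mathrm{PREDICT}_\sigma$ with a standard activation unless $\mathrm P=\mathrm{NC}$. None yields a polynomial-time algorithm for the sine unless $\mathrm P=\mathrm{PSPACE}$.*

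## 6 Discussion

The chaos in Theorem 3 is transient, so it is consistent with the convergence argument in [1]. It shows that convergence places no bound on the complexity of the preceding motion, even with four parameters. When $\sigma(0)=0$, the lower bounds extend to every width, since additional neurons initialized at zero remain at zero.

The results are worst-case statements. The data have polynomial bit length but exponential magnitude, and the initializations and times are on correspondingly small scales. We make no claim about typical data. Assumption 1 also leaves out Mish, which lacks the parity property.

For the sine, Theorem 4 determines the complexity exactly. For the standard activations, a gap between P and PSPACE remains. We also do not know whether their number of oscillations is bounded in terms of $N$ alone.

## 7 Conclusion

The gradient flow of a single hidden neuron with scalar input can be programmed through its training set. The obstruction to closed forms therefore extends from exact formulas to rough approximations and, under the usual complexity assumptions, to fast evaluation by any method. For the sine activation it reaches PSPACE, the limit set by step-by-step numerical integration.

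## Appendix A. Proofs of lemmas

### A.1 Proof of Lemma 1

We use Khovanskii's bound [20, 21] in one variable. Suppose that $h_1,\dots,h_L$ are analytic on an interval and that each $h_j'$ is a polynomial of degree at most $\alpha$ in $\xi,h_1,\dots,h_j$. Then $h_L=c$ has at most $2^{L(L-1)/2}(\alpha+1)^L$ nondegenerate solutions.

Each step of Definition 1 raises the degree needed by at most $2$, so $\alpha=2L$ works. A sufficiently small regular value $c$ is attained in each of the $2^T$ intervals. Hence $T\le L^2/2+L\log_2(2L+1)\le3L^2$. ∎

### A.2 Proof of Lemma 3

Let $d\le3H$ be the duration in (2) for $(s_0,Y_0)$. We follow the curve until it leaves $I_i$ or until time $s_0+4H$. During this period $|s|\le5H$ and $|Y|\le H+4H(H+1)\le5H^2$. So (3) remains valid, and

$$
|s+Yg'(X)-a(X)|+r\le6H^3\le1/r.
$$

Where $|X-k_i|\ge r$, we therefore have $X'\ge Kr^2-1/r\ge2/r$. It follows that the curve cannot leave to the left, and that the times with $|X-k_i|\le r$ form an interval. Since $|I_i|\le2$, the remaining times have total length at most $r$. Thus

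$$
|Y(s)-Y_0-v_i(s-s_0)|\le2Hr+4H(Hr+r)\le5H^2r\le\sqrt r .
$$

Where $|X-k_i|\le r$, this estimate and $c_iv_i=0$ give

$$
X'=K\Omega(X)+s-(a_i+c_iY_0)+\varepsilon(s),\qquad |\varepsilon|\le5H^3r+5H^2r+Hr+r<\sqrt r .
$$

When $X$ first equals $k_i$, its left derivative is nonnegative and $\Omega=0$. This cannot happen before time $s_0+d-\sqrt r$.

After time $s_0+d+\sqrt r$, we have $X'\ge s-s_0-d-\sqrt r$ in the bottleneck $|X-k_i|\le r$. The curve then spends at most $2\sqrt r$ more time there. Hence it reaches the right end at a time

$$
s_1\le s_0+d+3\sqrt r+r<s_0+4H.
$$

So $|s_1-s_0-d|\le4\sqrt r$, and $|Y(s_1)-Y_0-v_id|\le(1+4H)\sqrt r\le\eta$. ∎

### A.3 Proof of Lemma 4

Up to an additive constant,

$$
\mathcal R=\tfrac12w_2^2A+w_2b_2B+\tfrac N2b_2^2-w_2U-b_2S .
$$

Under (5), the flow becomes exactly

$$
\begin{aligned}
(X,Y)'&=Z\Big[\nu^{-3}\nabla U+\theta\,\frac{\nabla B}{\beta\nu}-\frac\nu2Z\nabla A\Big],\\
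Z'&=\nu^{-1}U+\nu\theta B/\beta-\nu^3ZA,\\
\theta'&=-\beta\nu S+\beta\nu^5ZB-N\nu^3\theta .
\end{aligned}\tag{7}
$$

A $\nu^{10}$-trajectory adds errors $O(\nu^8)$. By (6), both $Z'$ and $\theta'-1$ are $O(\nu(1+|Z|+|\theta|))$. Gronwall's inequality on $[0,H^3]$ gives $Z=1+O(\nu)$ and $\theta=s+O(\nu)$. The first equation then reads

$$
X'=f'(X)+Yg'(X)+s+O(\nu),\qquad Y'=g(X)+O(\nu).
$$

For small $\nu$ this implies (3). ∎

### A.4 Proof of Lemma 5

Write $f=\sum f_jX^j$ and $g=\sum g_jX^j$. By construction, only exponents $2\le j\le D$ occur. Those of $f$ are congruent to $p$ modulo $2$, and those of $g$ are not.

Take $x_i=i\nu^{-4}$ for $i=1,\dots,D+6$, so that $\sigma_i=\sigma(\nu iX+\nu^5Y)$. Define their labels by the Vandermonde system

$$
\sum_{i\ge1}y_i(\nu i)^j=\mu_j\qquad(0\le j\le D+5).
$$

Here $\mu_j=0$ unless $2\le j\le D$, and in that range

$$
\mu_j=\nu^3\frac{j!\,f_j}{\sigma^{(j)}(0)}\quad(j\equiv p),\qquad \mu_j=\nu^{-2}\frac{j!\,g_j}{\sigma^{(j+1)}(0)}\quad(j\not\equiv p).
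$$

The denominators are nonzero by Assumption 1, and $y_i=O(\nu^{-D-2})$. Taylor expansion in $\nu iX$ gives, together with first derivatives,

$$
\sum_{i\ge1}y_i\sigma_i=\sum_{j=2}^D\frac{\mu_j}{j!}X^j\sigma^{(j)}(\nu^5Y)+O(\nu^4X^{D+6}).
$$

For $j\equiv p$ we have $\sigma^{(j)}(\nu^5Y)=\sigma^{(j)}(0)+O(\nu^5)$. For $j\not\equiv p$ the constant term vanishes, and $\sigma^{(j)}(\nu^5Y)=\nu^5Y\sigma^{(j+1)}(0)+O(\nu^{10})$. Both expansions may be differentiated in $Y$. The sum is therefore $\nu^3(f+Yg+O(\nu X^{D+6}))$, together with first derivatives.

Put $\beta=\sigma'(0)\sum_{i=1}^{D+6}i$. Then $\sum_{i\ge1}\nabla\sigma_i=\beta\nu((1,0)+O(\nu X))$.

Finally, add one sample with label $y_0=-1/(\beta\nu)$. Since $\mu_0=0$, this gives $\beta\nu S=-1$. Its input is chosen as follows.

- If $\sigma(0)=0$, take $x_0=0$.
- Otherwise take $x_0=-\nu^{-6}$, so that the preactivation is $-X/\nu+\nu^5Y$.

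In both cases $\sigma_0$ and $\nabla\sigma_0$ are $O(\nu^5)$, so the previous estimates are unaffected. All $\sigma_i$ and $\nabla\sigma_i$ are bounded, which gives the bounds on $A$, $B$ and $\nabla A$. ∎

### A.5 Proof of Lemma 6

Put $R=\nu^{-1/10}$. When $X=M+\frac12$, we have $|Y|,|\theta|\le H$ and $Z=1+O(\nu)$. Follow the flow as long as

$$
M+\tfrac12\le X\le R,\qquad |Y|,|\theta|\le H+1,\qquad |Z-1|\le\tfrac12.
$$

Since $\nu X^9\le\nu^{1/10}$, the errors $O(\nu X^{D+6})$ are at most $X^{D-3}$ for small $\nu$. By (4), (7) and Lemma 5,

$$
X'\ge\tfrac12\big(KX^{D-1}/H-2H^2X^{D-3}\big)\ge r^{-2}X^{D-1},\qquad |Y'|,|Z'|,|\theta'|\le2HX^{D-3}.
$$

As functions of $X$, the variables $s,Y,Z,\theta$ thus have derivatives at most $2Hr^2X^{-2}$ in absolute value. Each changes by at most $2Hr^2\le r$. Hence $X$ reaches $R$ within rescaled time $r$.

Since $D-1\ge204$, the loss meanwhile decreases by

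$$
\int\Big\|\frac{dW}{dt}\Big\|^2dt\ge\nu^7\int X'\,dX\ge\nu^7(R-1)^{204}\ge\nu^{-13}.
$$

From then on, $\Delta\ge\nu^{-13}-O(\nu)$. The flow (1) satisfies

$$
\frac d{dt}\,\frac{w_2^2+b_2^2}2=\sum_i(y_i-F(x_i))F(x_i)=\Delta-\frac12\sum_iF(x_i)^2.
$$

In the unit ball, the linear growth of $\sigma$ and $|x_i|\le\nu^{-6}$ give $\sum_iF(x_i)^2=O(\nu^{-12})$. So the right-hand side exceeds $\nu^{-12}$ there. The trajectory therefore leaves the ball within a further time $\nu^{12}$, which is rescaled time $\nu^9\le r$. ∎

### A.6 Proof of Lemma 7

The function $g$ is a sum of $O(L)$ terms $\alpha\cos(\omega X+\varphi)$, with $\alpha,\omega=O(1)$. The function $f$ is a quadratic polynomial plus boundedly many trigonometric terms.

In its polynomial part, replace $X$ by $\nu^{-1}\sin\nu X$ and $X^2$ by $2\nu^{-2}(1-\cos\nu X)$. This changes $f$ and $f'$ by $O(\nu^2)$ on $\mathcal B$. It turns $f$ into a sum of boundedly many terms $\alpha\sin(\omega X+\varphi)$, with $\alpha=O(\nu^{-2})$ and $\omega=O(1)$.

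For each term, choose $x\equiv\varphi\pmod{2\pi}$ with $|x-\omega\nu^{-5}|\le2\pi$. As $w_1=1+\nu^5X$, we have

$$
w_1x\equiv\varphi+(\omega+O(\nu^5))X\pmod{2\pi}.
$$

Include the two inputs $\pm x$, labelled as follows.

- For a term of $f$, use the labels $\pm\nu^3\alpha/2$. The pair adds $\nu^3\alpha\sin(w_1x)\cos b_1$ to $U$.
- For a term of $g$, use the common label $\nu^{-2}\alpha/2$. The pair adds $\nu^{-2}\alpha\cos(w_1x)\sin b_1$ to $U$.

Since $b_1=\nu^5Y$, these contributions sum to $\nu^3(f+Yg+O(\nu))$, together with first derivatives. Each pair adds $2\cos(w_1x)\sin b_1$ to $B$, and this term and its gradient are $O(\nu^5)$.

Next add an input $x\in2\pi\mathbb Z$ with $|x-\nu^{-4}|\le2\pi$ and label $0$. This makes $\nabla B=\nu((1,0)+O(\nu))$.

Finally add the inputs $\pm\pi/2$ with a common label, of size $O(\nu^{-2})$, chosen so that $S=-1/\nu$. Since $\cos(w_1\pi/2)\sin b_1$ and its gradient are $O(\nu^{10})$, this pair changes $U$ and $\nabla U$ by only $O(\nu^8)$. The bounds on $A$, $B$ and $\nabla A$ follow from $\nu^5x_i=O(1)$.

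All labels are $O(\nu^{-2})$. Computing the inputs and labels to accuracy $\nu^{10}$ therefore changes $U,B,A,S$ and their gradients by $O(\nu^8)$, which preserves (6). Every constant above is polynomial in $E$, and the computation takes polynomial time. ∎
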